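# Exact Locality of Spline Quantile Regression Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spline estimator of a conditional quantile curve solves one linear program in which all observations take part. We show that its value at a point is nevertheless determined exactly by the observations nearby. If there are $\lambda$ observations per knot interval, discarding all data more than $C\log\lambda$ intervals away leaves the whole quantile regression process at that point unchanged with high probability. At a fixed quantile level we find the critical distance. It equals $\log\lambda/\{2\log(1/\gamma)\}+O(\log\log\lambda)$, where $-\gamma$ is a zero of an Euler–Frobenius polynomial, and no statistic based on a shorter range reproduces the fit. A single added observation moves the curve on a stochastically bounded number of intervals. Applications include a divide-and-conquer scheme with no error, and weak convergence of the quantile process when the number of knots is $o(n)$.

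**MSC subject classifications:** Primary 62G08, 62G20; secondary 60G55, 41A15.

**Keywords and phrases:** B-splines, Euler–Frobenius polynomial, Locality, Quantile regression process.

## 1. Introduction

Regression splines are a standard tool for estimating the conditional quantile function $Q(x;\tau)$ (He and Shi, 1994; Belloni et al., 2019). Given i.i.d. observations $(X_i,Y_i)$ in $[0,1]\times\mathbb R$, one divides $[0,1]$ into $K$ equal *cells* and computes

$$\widehat Q(\cdot;\tau)\in\operatorname*{argmin}_s\sum_{i=1}^n\rho_\tau\{Y_i-s(X_i)\},\qquad \rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u. \tag{1.1}$$

Here $s$ ranges over the splines of order $r\ge2$ with simple knots between the cells. This space has dimension $m=K+r-1$, and a cell holds $\lambda=n/K$ observations on average.

Chao, Volgushev and Cheng (2017), henceforth CVC, proved weak convergence of $\tau\mapsto\widehat Q(x;\tau)$ when $m^2(\log n)^6=o(n)$. Their argument rests on the geometric decay of an inverse Jacobian matrix (their Remark 2.5 and Lemma A.1). The decay lets them truncate the *linearized* estimator to $O(\log n)$ coordinates at the price of a small error.

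We ask what happens when the estimator itself is truncated: **on which observations does $\widehat Q(x;\tau)$ depend?** A least squares spline depends in general on all of them, with small but nonzero weights. For quantiles the answer is different.

1. **Exact locality of the process.** The global fit and the fit computed from the $D$ cells on either side of $x$ coincide at $x$, for all $\tau$ at once. The exceptional probability decays exponentially in $D$ beyond $C\log\lambda$, down to a term exponentially small in $\lambda$ (Theorem 2.1).

2. **The critical radius.** For fixed $\tau$, the probability of coincidence on the cell of $x$ passes from zero to one at an explicit multiple of $\log\lambda$. The multiple is $0.380$ for linear splines and $0.800$ for cubic splines (Theorem 2.2).

3. **The reach of one observation.** Adding an observation changes the curve on $O_P(1)$ cells and nowhere else (Theorem 2.4).

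4. **Consequences.** Cattaneo, Feng and Shigida (2025) treat piecewise polynomials, whose fit splits into separate local problems, under $m/n\to0$ up to logarithms. For splines, which do not split, they require $m^2/n\to0$ up to logarithms. We show that the spline fit splits into *overlapping* local problems with high probability. The limit theorem of CVC then extends to $m=o(n)$ (Section 3).

The earlier locality results that we know are approximate. Besides CVC, they include the local Bahadur representations of Portnoy (1997) and the sensitivity bounds of Shin, Anitescu and Zavala (2022) for graph-structured programs. Gajny, Gibaru and Nyiri (2018) use sliding windows as a numerical method for $L^1$ spline fits.

The main obstacle is that the fit interpolates $m$ observations, about one per cell, so an arbitrarily small perturbation can change the signs of residuals. We show that the interpolated observations frequently skip $r-1$ consecutive cells, and that such a stretch either stops a perturbation or absorbs a fixed fraction of it.

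Several ingredients are borrowed. Summation over interpolated subsets goes back to Koenker and Bassett (1978), and Knight (2008) studied the interpolated covariates in fixed dimension. Gautier, Bardenet and Valko (2017) use the link between linear programs, zonotope tilings and determinantal processes. Our energy iteration imitates proofs of Saint-Venant's principle (Toupin, 1965), and the weights in Lemma A.1 are familiar from finite element projections (Crouzeix and Thomée, 1987).

Section 2 states the locality results and Section 3 applies them. Section 4 describes the mechanism behind them. Proofs are in the appendices.

**Notation.** Let $\mathcal T=[\tau_L,\tau_U]\subset(0,1)$. A *window* $W$ is a union of $|W|$ consecutive cells. For a cell $I$, the window $W_D(I)$ consists of $I$ and the $D$ cells on each side, as far as they exist. Minimizers need not be unique, so let $\mathcal S(\tau)$ be the set of solutions of (1.1). Let $\mathcal S(W;\tau)$ be the corresponding set when only observations with $X_i\in W$ are used. Restrictions to $I$ are written $\mathcal S|_I$. Positive constants $c,C$ depend only on $r$, $\mathcal T$ and the constant $M$ below, and may change from line to line.

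## 2. Locality Results

### 2.1. The Quantile Process

The distribution of the data may depend on $n$. For a fixed $M\ge1$ we assume:

**(A1)** $X$ has a density with $1/M\le f_X\le M$.

**(A2)** $f_{Y|X}\le M$, $|\partial_yf_{Y|X}|\le M$, and $f_{Y|X}(Q(x;\tau)|x)\ge1/M$ for all $x$ and $\tau\in\mathcal T$.

**(A3)** $c_n:=\sup_{\tau\in\mathcal T}\inf_s\|Q(\cdot;\tau)-s\|_\infty\le c_0$, where $c_0=c_0(r,M,\mathcal T)>0$ is sufficiently small.

Conditions (A1) and (A2) are those of Example 2.3 in CVC. Condition (A3) holds eventually whenever the approximation error tends to zero. When $\lambda$ is not large compared with $\log n$, we also use

**(M)** $\mathbb E[|Y|^{1/M}\mid X]\le M$.

**Theorem 2.1.** *Assume (A1)–(A3) and $\lambda\ge1$. For every cell $I$ and every $D\ge0$,*

$$P\Big(\mathcal S(W;\tau)|_I=\mathcal S(\tau)|_I\ \text{ for all }\tau\in\mathcal T\text{ and all windows }W\supset W_D(I)\Big)\ge1-C\lambda^Ce^{-cD}-CKe^{-c\lambda}.$$

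*Under (M), the factor $K$ can be omitted.*

The proof is given in Section A.2.

### 2.2. The Critical Radius

Let $B_j$, $j\in\mathbb Z$, be the B-splines of order $r$ with integer knots, supported on $[j,j+r]$ and summing to one. Put $\Lambda_{ij}=\int B_iB_j$. Then $z^{r-1}\sum_j\Lambda_{0j}z^j$ is a multiple of the Euler–Frobenius polynomial of degree $2r-2$. Its zeros are simple and negative, and $r-1$ of them lie on each side of $-1$ (Schoenberg, 1973). Let $\gamma$ be the largest modulus of a zero in $(-1,0)$, and define

$$D^*=\frac{\log\lambda}{2\log(1/\gamma)}.$$

| Splines | $\gamma$ | $D^*/\log\lambda$ |
|---|---|---|
| linear | $2-\sqrt3$ | 0.380 |
| quadratic | 0.431 | 0.593 |
| cubic | 0.535 | 0.800 |

**Theorem 2.2.** *Fix $\tau\in\mathcal T$ and $x_0\in(0,1)$, and let $I$ be the cell containing $x_0$. Assume (A1), (A2), and that $x\mapsto f_X(x)f_{Y|X}(Q(x;\tau)|x)$ is $M$-Lipschitz. Suppose that $\lambda\to\infty$, $K/(\log\lambda)^2\to\infty$ and $c_n=O(\lambda^{-1/2})$, and that either (M) holds or $\lambda/\log n\to\infty$. There is a constant $C$ with the following properties.*

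1. *If $D\ge D^*+C\log\log\lambda$, then with probability tending to one $\mathcal S(\tau)|_I$ and $\mathcal S(W_D(I);\tau)|_I$ consist of the same single polynomial.*
2. *If $D\le D^*-C\log\log\lambda$, then $P(\Phi_n\in\mathcal S(\tau)|_I)\to0$ for every statistic $\Phi_n$ computed from the set of observations in $W_D(I)$.*

The proof is given in Section A.3.

**Remark 2.3.** The value of $D^*$ has a simple explanation. Truncation perturbs the fit by about $\lambda^{-1/2}$ at the edge of the window, and the perturbation shrinks by a factor $\gamma$ per cell. It reaches the spacing $1/\lambda$ of the residuals when $\gamma^D=\lambda^{-1/2}$. We do not identify the best constant for all $\tau$ simultaneously, and we do not treat tensor product splines.

### 2.3. The Reach of One Observation

**Theorem 2.4.** *Assume (A1)–(A3), $\lambda/\log n\to\infty$ and $K/\log\lambda\to\infty$. Take $\tau$ and $I$ as in Theorem 2.2, and fix an integer $t\ge1$. With probability at least $1-Ce^{-ct}-o(1)$, adding any one point of $I\times\mathbb R$ to the sample leaves unchanged the restriction of $\mathcal S(\tau)$ to each component of $[0,1]\setminus W_t(I)$.*

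The proof is given in Section A.4.

## 3. Applications of the Locality Results

Averaging fits over random subsamples retains first-order accuracy only for a limited number of machines (Volgushev, Chao and Cheng, 2019). Splitting along the covariate loses nothing, as a union bound in Theorem 2.1 shows.

**Corollary 3.1** (Divide and conquer). *Assume (A1)–(A3) and $\lambda\ge C\log n$. Partition $[0,1]$ into any number of windows, enlarge each by $\lceil C\log n\rceil$ cells on both sides, and fit the enlarged windows separately. With probability at least $1-1/n$, for every $\tau\in\mathcal T$ and every cell of every original window, the local and global solutions have the same set of restrictions to that cell.*

Next, let $\mathbf B(x)$ be the vector of B-splines on $[0,1]$, normalized to sum to one. Put $\Sigma_m=K\,\mathbb E[\mathbf B\mathbf B^\top]$ and $J_m(\tau)=K\,\mathbb E[\mathbf B\mathbf B^\top f_{Y|X}(Q(X;\tau)|X)]$.

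**Corollary 3.2** (Weak convergence). *Assume (A1), (A2), (M), $m\to\infty$, $m=o(n)$ and $c_n=o(\lambda^{-1/2})$. Fix $x_0$, and suppose that*

$$\lim_{n\to\infty}\|\mathbf B(x_0)\|^{-2}\,\mathbf B(x_0)^\top J_m(\tau_1)^{-1}\Sigma_mJ_m(\tau_2)^{-1}\mathbf B(x_0)\,(\tau_1\wedge\tau_2-\tau_1\tau_2) \tag{3.1}$$

*exists for all $\tau_1,\tau_2\in\mathcal T$. Then $\sqrt\lambda\,\|\mathbf B(x_0)\|^{-1}\{\widehat Q(x_0;\cdot)-Q(x_0;\cdot)\}$ converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process with covariance (3.1).*

The proof is given in Section A.5. The condition $m=o(n)$ cannot be weakened. If $\lambda$ stays bounded, then with probability bounded away from zero some B-spline that is positive at $x_0$ has no observation in its support, and $\widehat Q(x_0;\tau)$ is arbitrary.

## 4. Gates and Pinning

From now on the covariate is multiplied by $K$, so the cells are $I_k=[k,k+1)$. Put $\ell=\log\lambda$, and let $s^\flat_\tau$ be a spline within $c_n$ of $Q(\cdot;\tau)$.

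Let $\mathcal J(W)$ index the B-splines that do not vanish identically on $W$. For $v=\sum v_jB_j$ put $\|v\|_W=\max_{j\in\mathcal J(W)}|v_j|$, so that $|v|\le\|v\|_W$ on $W$. By equivalence of norms on polynomials, we can fix $\kappa\in(0,1]$ and a division of each cell into a fixed number of equal *subcells* such that, for every $v$ and $k$,

$$|v|\ge\kappa\|v\|_{I_k}\quad\text{throughout some subcell of }I_k. \tag{4.1}$$

*Scores* of a spline $s$ at level $\tau$ are numbers $a_i\in[\tau-1,\tau]$ that equal $\tau$ if $Y_i>s(X_i)$ and $\tau-1$ if $Y_i<s(X_i)$. We call $s$ *stationary on $W$* if it has scores with $\sum_ia_iB_j(X_i)=0$ for every $B_j$ supported in the closure of $W$. A minimizer for any data set that coincides with ours over $W$ is stationary on $W$.

A *gap* is a window of $r-1$ cells. Two splines *agree in sign* on a gap if $\{Y_i-s(X_i)\}\{Y_i-s'(X_i)\}>0$ for all $X_i$ in it.

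**Lemma 4.1** (Gluing). *Let $U$ be a window that on each side either reaches the end of the domain or is adjacent to a gap. Let two data sets coincide over $U$ and these gaps, and let $\mathcal S,\mathcal S'$ be their sets of minimizers at level $\tau$. If any two elements of $\mathcal S\cup\mathcal S'$ agree in sign on the gaps, then $\mathcal S|_U=\mathcal S'|_U$.*

To verify this hypothesis we compare all fits with one reference spline. Let $d=|\mathcal J(W)|$. A spline $s^\circ$ is an *anchor* on $W$ at level $\tau$ if it has three properties:

- The set $H$ of observations in $W$ that it interpolates has exactly $d$ elements.
- The matrix $\mathbf B_H=(B_j(X_i))_{i\in H,\,j\in\mathcal J(W)}$ is invertible.
- It is stationary on $W$, with scores $a_i^\circ$ that lie in $(\tau-1,\tau)$ for $i\in H$.

Write $e_i=Y_i-s^\circ(X_i)$, and let $A\ge1$ be a constant. A window of $r+1$ cells consists of a central gap and two outer cells. It is a *gate* if:

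**(G1)** For every $u\ge0$, at most $A\lambda(u\wedge1)$ observations in the gap have $|e_i|\le u$.

**(G2)** For every $u\in[\kappa/(A\lambda),1]$, each subcell of the outer cells contains at least $\lambda u/A$ observations with $0<e_i<u$, and at least $\lambda u/A$ with $-u<e_i<0$.

In particular, the gap of a gate contains no interpolated observation. For a spline $s$ with scores $a_i$, put $\Delta=s-s^\circ$ and define the *energy*

$$\mathcal E(V)=\sum_{X_i\in V}(a_i^\circ-a_i)\Delta(X_i).$$

Every summand is nonnegative.

**Lemma 4.2** (Pinning). *Let $s^\circ$ be an anchor on $W$, let $U\subset V\subset W$ be windows, and let $s$ be stationary on $V$ at the same level. Put $\delta=\|\Delta\|_V\wedge\mathcal E(V)$. There is $C_0=C_0(A,r)$ such that, if $V$ contains at least $C_0\log(2+\lambda\delta)$ disjoint gates on each side of $U$, then $s=s^\circ$ on $U$.*

The probabilistic input is that gates are frequent. In the *Poisson model*, the sample size is Poisson with mean $n$.

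**Proposition 4.3.** *Assume (A1)–(A3) in the Poisson model. There are constants $A$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$, $\tau_0\in\mathcal T$ and $|W|\le\ell^2$, an extension of the probability space carries a spline $s^\circ$ with the following properties.*

*(a) With probability at least $1-\lambda^{-1/20}$, it is an anchor on $W$ at every level $\tau$ with $|\tau-\tau_0|\le\lambda^{-2}$, and $\|s^\circ-s^\flat_{\tau_0}\|_W\le C(c_n+\ell\lambda^{-1/2})$.*

*(b) A given window $V\subset W$ contains at least $c|V|$ disjoint gates, except with probability $Ce^{-c|V|}+\lambda^{-1/20}$.*

*(c) For a given cell and $t\ge1$, the bounds in (G2) hold in its subcells for all $u\in[t/\lambda,1]$, except with probability $Ce^{-ct}+\lambda^{-1/20}$.*

These three results are proved in Appendix B, which uses only Section A.1.

# APPENDIX A: Proofs for Sections 2 and 3

We may assume throughout that $\lambda$ exceeds a large constant.

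## A.1. Preliminaries

Put $\delta_0=1/(4M^2)$. By (A2), $f_{Y|X}\ge1/(2M)$ within distance $2\delta_0$ of $Q(x;\tau)$. In the Poisson model the data have intensity $\lambda p(x,y)$, where $p(x,y)=f_X(x/K)f_{Y|X}(y|x/K)$.

**Removing the Poisson sample size.** If an event $E$ depends only on the data in $u$ given cells, then

$$P(E)\le C\sqrt{\lambda u}\,P_{\rm Poi}(E),\qquad\text{and}\qquad P(E)\le CP_{\rm Poi}(E)\ \text{ if }u\le K/(2M). \tag{A.1}$$

Indeed, if these cells have probability $\pi$ and contain $k$ points, the likelihood ratio is $P\{{\rm Poi}(n-n\pi)=n-k\}/P\{{\rm Poi}(n)=n\}$. This is at most $C\min\{(1-\pi)^{-1/2},\sqrt n\}$.

**Empirical process bounds.** For a spline $s$ with scores $a$, let

$$Z_{kj}(s,a)=\sum_{X_i\in I_k}a_iB_j(X_i)-\lambda\int_{I_k}\!\int(\tau-\mathbf 1\{y\le s(x)\})B_j(x)p(x,y)\,dy\,dx.$$

Call $I_k$ *$\varepsilon$-regular* if $|Z_{kj}(s,a)|\le\varepsilon\lambda$ for all $j,\tau,s,a$. Scores lie between $\tau-\mathbf 1\{Y_i\le s(X_i)\}$ and $\tau-\mathbf 1\{Y_i<s(X_i)\}$, and $s$ is a polynomial of degree less than $r$ on $I_k$. So for $\varepsilon\le1$ the Vapnik–Chervonenkis inequality gives

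$$P_{\rm Poi}(I_k\text{ is not }\varepsilon\text{-regular})\le C\lambda^Ce^{-c\lambda\varepsilon^2}. \tag{A.2}$$

For fixed $\tau$ and $k$, outside an event of probability $C/\lambda$ we also have

$$|Z_{kj}(s,a)-Z_{kj}(s',a')|\le C\ell\big\{1+(\lambda\|s-s'\|_{I_k})^{1/2}\big\} \tag{A.3}$$

for all $j$, all $s,s'$ within distance one of $s_\tau^\flat$ in $\|\cdot\|_{I_k}$, and all their scores. To see this, bracket $s$ and $s'$ by rounding their coefficients strictly up and down to a grid of mesh $1/\lambda$. Then apply Bernstein's inequality to the $O(\lambda^{2r})$ pairs of grid splines.

**Lemma A.1.** *There is a constant $\varepsilon_0>0$ such that, if $c_0\le\varepsilon_0$, the following hold.*

*(a) Let $c_n\le\varepsilon\le\varepsilon_0$ and let all cells of $W$ be $\varepsilon$-regular. If $s$ has scores at level $\tau\in\mathcal T$ with $|\sum_{X_i\in W}a_iB_j(X_i)|\le\varepsilon\lambda$ for all $j$, then $\|s-s_\tau^\flat\|_W\le C\varepsilon$. A minimizer of the expected loss on $W$ satisfies this bound with $\varepsilon=c_n$.*

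*(b) Assume (M) and fix a cell $I$. With probability at least $1-Ce^{-c\lambda}$, we have $\|s-s_\tau^\flat\|_I\le C$ for all $\tau\in\mathcal T$, $W\supset I$ and $s\in\mathcal S(W;\tau)$.*

**Proof.** (a) Put $v=s-s_\tau^\flat$ and $x_k=\|v\|_{I_k}$. Fix a cell $I_{k_0}\subset W$ and $\theta\in(1/2,1)$. Let $w_j=\theta^{|j-k_0|}$ and $\tilde v=\sum_jw_jv_jB_j$.

The product $\{F_{Y|X}(Q+v)-\tau\}v$ is nonnegative, and it is at least $cx_k(x_k\wedge1)$ on the subcell given by (4.1). Hence, on a regular cell,

$$-\sum_{X_i\in I_k}a_iv(X_i)\ge\lambda x_k\{c(x_k\wedge1)-C\varepsilon\},\qquad\Big|\sum_{X_i\in I_k}a_iB_j(X_i)\Big|\le C\lambda\{(x_k\wedge1)+\varepsilon\}.$$

Moreover $\|\tilde v-w_kv\|_{I_k}\le C(1-\theta)w_kx_k$. For a fixed $\theta$ close to one it follows that

$$-\sum_{X_i\in I_k}a_i\tilde v(X_i)\ge\lambda w_kx_k\{c(x_k\wedge1)-C\varepsilon\}. \tag{A.4}$$

By hypothesis the left sides sum to at most $C\varepsilon\lambda\sum_kw_kx_k$. Therefore $\sum_kw_kx_k\{c(x_k\wedge1)-C\varepsilon\}\le0$. For small $\varepsilon_0$ every term is at least $-C\varepsilon^2w_k$. So the term $k=k_0$ is at most $C\varepsilon^2$, which gives $x_{k_0}\le C\varepsilon$. The population statement is the same calculation with $Z_{kj}=0$.

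(b) Take $I=I_{k_0}$ and $\varepsilon=\varepsilon_0$, and change the weights. Starting from $w_{k_0}=1$, multiply by $\theta$ at each step away from $k_0$, unless both indices belong to $\mathcal J(I_k)$ for some irregular cell. Then (A.4) persists on regular cells. On an irregular cell $\tilde v=w_kv$. Since $a_i\{Y_i-s(X_i)\}\ge0$ and $|s_\tau^\flat|\le C$ by (M),

$$-\sum_{X_i\in I_k}a_iv(X_i)\ge-T_k,\qquad T_k:=\sum_{X_i\in I_k}(|Y_i|+C).$$

Consider the following two conditions:

- For every integer $u\ge0$, at most $u/(2r)$ of the cells with $|k-k_0|\le u+r$ are irregular.
- Every irregular cell has $T_k\le\theta^{-|k-k_0|/4}$.

Under the first, $I_{k_0}$ is regular and $w_k\le\theta^{|k-k_0|/2}$. Under both, summation as in (a) gives $x_{k_0}\le C$.

Let $\pi=Ce^{-c\lambda}$ be the bound from (A.2). In the Poisson model, the first condition fails at a given $u$ with probability at most $2^{2u+2r+1}\pi^{1\vee(u/2r)}$. Since $\mathbb ET_k^{1/M}\le C\lambda$, the second fails at a given $k$ with probability at most $(C\pi\lambda\theta^{|k-k_0|/(4M)})^{1/2}$. Apply (A.1) to each event and sum. $\square$

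## A.2. Proof of Theorem 2.1

Let $w=\lceil C_1\ell\rceil$, where $C_1$ is a large constant. Call $s$ *moderate* on $V$ if $\|s-s^\flat_{\tau_L}\|_V\le\lambda$. By (A2) and (A3), the splines $s^\flat_\tau$, $\tau\in\mathcal T$, are within a constant distance of one another.

A window $V$ of $3w$ cells is a *$\tau$-barrier* if it contains a gap on which any two moderate splines, stationary on $V$ at level $\tau$, agree in sign. This property depends only on the data in $V$.

Work in the Poisson model, fix $\tau_0$, and apply Proposition 4.3 on $V$. With probability at least $1-\lambda^{-1/30}$, conclusion (a) holds and each third of $V$ contains at least $C_0\log(2+2\lambda^2)$ disjoint gates. By Lemma 4.2, every moderate stationary spline then equals $s^\circ$ on the middle third. That third contains a gate, on whose gap $s^\circ$ has no zero residual. So $V$ is a $\tau$-barrier for all $|\tau-\tau_0|\le\lambda^{-2}$.

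Put $D'=D\wedge\lceil\lambda\rceil$. On each side of $I$ where $W_D(I)$ does not reach the end of the domain, place $\lfloor D'/3w\rfloor$ disjoint windows of $3w$ cells inside $W_{D'}(I)$. Their data are independent. Cover $\mathcal T$ by at most $\lambda^2$ intervals of radius $\lambda^{-2}$. By (A.1), the probability that for some $\tau$ one of these sides has no $\tau$-barrier is at most

$$C\lambda^3\lambda^{-\lfloor D'/3w\rfloor/30}\le C\lambda^4e^{-cD}+Ce^{-c\lambda}.$$

By (A.1), (A.2) and Lemma A.1(a), outside an event of probability $CKe^{-c\lambda}$ every element of every $\mathcal S(W;\tau)$ with $W\supset W_D(I)$ is moderate on $W_{D'}(I)$. Under (M), applying Lemma A.1(b) to the at most $2D'+1$ cells of that window gives the bound $Ce^{-c\lambda}$ instead.

All these splines are stationary on the barriers, so they agree in sign on the corresponding gaps. Apply Lemma 4.1 to the full sample and the sample in $W$. $\square$

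## A.3. Proof of Theorem 2.2

Number the cells so that $I=I_0$, and write $W_D=W_D(I)$. Choose $R_1=\lceil C_2\ell\rceil$, with $C_2$ so large that $\gamma^{R_1}\le1/\lambda$ and the probability in Theorem 2.1 tends to one at $D=R_1$. We may then replace $\mathcal S(\tau)$ by $\mathcal S(W_{R_1};\tau)$ and assume $D\le R_1$. Since $R_1=o(K)$, (A.1) allows us to work in the Poisson model.

With probability tending to one, every cell of $W_{R_1}$ is $\ell\lambda^{-1/2}$-regular and satisfies (A.3). We argue on this event.

Let $g_j=(\Lambda^{-1})_{0j}$. The zeros described in Section 2.2 are simple, so residue calculus gives $g_j=\sum_zc_zz^{|j|}$. The sum runs over the zeros in $(-1,0)$, and every $c_z$ is nonzero. Hence

$$|g_j|\le C\gamma^{|j|}\ \text{ for all }j,\qquad |g_j|\ge c\gamma^{|j|}\ \text{ for large }|j|. \tag{A.5}$$

**Lemma A.2.** *Let $R\le R_1$, and call $j$ inner if $B_j$ is supported in the closure of $W_R$. Let $\psi$ be supported on the inner indices in $\mathcal J(I_k)$, with $\|\psi\|_1\le N$. Suppose that $s,s'$ are within $C\ell\lambda^{-1/2}$ of $s_\tau^\flat$ in $\|\cdot\|_{W_R}$, and have scores with $\sum_i(a_i-a_i')B_j(X_i)=\psi_j$ for all inner $j$. Then the coefficients $u_j$, $j\in\mathcal J(W_R)$, of $s'-s$ satisfy*

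$$|u_j|\le C\varphi_j,\qquad\varphi_j:=\frac N\lambda\gamma^{|j-k|}+\frac\ell{\sqrt\lambda}\gamma^{R-|j|}+\frac{\ell^4}\lambda. \tag{A.6}$$

*Moreover, with $p_0=p(0,Q(0;\tau))$,*

$$\Big|u_0-\frac1{\lambda p_0}\sum_jg_j\psi_j\Big|\le o(1)\frac N\lambda\gamma^{|k|}+C\frac\ell{\sqrt\lambda}\gamma^R+C\frac{\ell^4}\lambda. \tag{A.7}$$

**Proof.** Put $\eta=\ell/K+\ell^{-2}$, so that $\eta\ell\to0$. Between the graphs of $s$ and $s'$ over $W_R$ we have $|p-p_0|\le C\eta$. Extend $u$ by zero. From (A.3) and the inequality $\ell\sqrt{\lambda x}\le\ell^{-2}\lambda x+\ell^4$, we obtain $\Lambda u=\psi/(\lambda p_0)+\omega$, where

$$|\omega_j|\le C\eta\max_{|i-j|<r}|u_i|+C\ell^4/\lambda+C\ell\lambda^{-1/2}\mathbf 1\{||j|-R|\le2r\}.$$

The last term covers the indices that are not inner, and $\omega$ has $O(\ell)$ nonzero entries.

Now convolve with $g$, and use $\gamma^{|i-j|}\varphi_j\le\varphi_i$. For $S=\max_j|u_j|/\varphi_j$ this gives $S\le C+C\eta\ell S$, which proves (A.6). The same convolution at index zero gives (A.7). $\square$

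**Proof of part 1.** Let $s^\circ$ be the spline of Proposition 4.3 on $W_D$, with $\tau_0=\tau$. Every $s\in\mathcal S(W_D;\tau)\cup\mathcal S(W_{R_1};\tau)$ is stationary on $W_D$. By Lemma A.1(a), it is within $C\ell\lambda^{-1/2}$ of $s_\tau^\flat$ there.

Suppose that $D\ge D^*+t$, where $t=\lceil C_3\log\ell\rceil$. Apply (A.6) with $R=D$ and $N=0$. Since $\gamma^{D^*}=\lambda^{-1/2}$, we get

$$\|s-s^\circ\|_{W_t}\le C\ell^4/\lambda.$$

With probability tending to one, $W_t$ contains at least $ct$ disjoint gates on each side of $I$. For large $C_3$ this exceeds $C_0\log(2+C\ell^4)$. By Lemma 4.2, every such $s$ equals $s^\circ$ on $I$. $\square$

**Proof of part 2.** It suffices to take $D=\lfloor D^*-6\log\ell/\log(1/\gamma)\rfloor$, so that $\gamma^D\ge\ell^6\lambda^{-1/2}$. We construct many nearly indistinguishable samples that coincide over $W_D$ but have different fits on $I$.

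By (A.5) and (4.1), the spline $\widetilde B=\sum_jg_jB_j$ has constant sign and modulus at least $c\gamma^D$ on some subcell of $I_{D+1}$. Let $\mathcal R$ be the set of points over this subcell with $y>Q(x;\tau)+\delta_0$. Its intensity mass is of order $\lambda$.

Fix an integer $L$ and put $N_0=\lfloor\sqrt\lambda/\ell\rfloor$. Draw independent points $(X_i',Y_i')$ from the normalized intensity on $\mathcal R$. For $0\le l\le L$, form sample $l$ by adding the first $lN_0$ of them to the data. In law this only shifts the Poisson count in $\mathcal R$, by $o(\sqrt\lambda)$. So each sample is within $o(1)$ of sample $0$ in total variation.

Let $s_l$ be any minimizer on $W_{R_1}$ for sample $l$. The added points contribute at most $LN_0$ to each score equation, so Lemma A.1(a) places $s_l$ within $C\ell\lambda^{-1/2}$ of $s^\flat_\tau$. In particular, every added point has score $\tau$.

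For $l<l'$, Lemma A.2 therefore applies to $s_l$ and $s_{l'}$ with $R=R_1$, $k=D+1$, $N=LN_0$ and

$$\psi_j=\tau\sum_{lN_0<i\le l'N_0}B_j(X_i').$$

Here $|\sum_jg_j\psi_j|=\tau|\sum_i\widetilde B(X_i')|\ge cN_0\gamma^D$, and $N_0\gamma^D\ge\ell^5/2$. The main term in (A.7) dominates the error, so $u_0\ne0$. Since the B-splines active on $I$ are linearly independent there, $s_l|_I\ne s_{l'}|_I$.

The statistic $\Phi_n$ has the same value on all $L+1$ samples, so it can be correct for at most one of them. Its success probability is therefore at most $1/(L+1)+o(1)$. Let $L\to\infty$. $\square$

## A.4. Proof of Theorem 2.4

We may assume that $t$ is large. Let $W=W_{3w}(I)$, with $w$ as in Section A.2. By Lemma A.1(a), with probability tending to one all minimizers for the original and the augmented samples are moderate on $W$.

Consider all moderate splines that are stationary on $W$ for the data with at most one point added over $I$. By Lemma 4.1, it suffices to find a gap in $W_t(I)$ on each side of $I$ on which any two of them agree in sign. This event depends only on the data in $W$, so by (A.1) we may use the Poisson model.

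Let $s$ be such a spline, and let $s^\circ$ be given by Proposition 4.3 on $W$. On both components of $W\setminus I$, the spline $s$ is stationary for the original data. As in Section A.2, $s=s^\circ$ on the middle third of each component, and each of these thirds contains a gate.

Let $U$ be the window between the gaps of these two gates. Subtract the score equations of $s^\circ$ and $s$, tested against $\sum_{j\in\mathcal J(U)}\Delta_jB_j$. The gaps contribute nothing, and the added point contributes at most $\|\Delta\|_I$. Thus

$$\mathcal E(U)\le x:=\|\Delta\|_I.$$

On the event in Proposition 4.3(c), either $\kappa x<t/\lambda$, or (4.1) gives $\mathcal E(I)\ge c\lambda x(x\wedge1)$. In both cases $x\le Ct/\lambda$.

Let $V$ consist of the $t$ cells on one side of $I$. Then $V\subset U$ for large $n$, so $\mathcal E(V)\le Ct/\lambda$. Except with probability $Ce^{-ct}+o(1)$, each of three nearly equal parts of $V$ contains at least $C_0\log(2+Ct)$ disjoint gates. Lemma 4.2 gives $s=s^\circ$ on the middle part, and any gate there provides the required gap. $\square$

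## A.5. Proof of Corollary 3.2

We use Theorem 2.4 of CVC. For splines under (A1) and (A2), it gives the stated convergence provided that (3.1) exists and

$$m^2(\log n)^6=o(n),\qquad\tilde c_n^{\,2}=o(n^{-1/2}),\qquad\tilde c_n=o(\sqrt{m/n}).$$

Here $\tilde c_n$ is the uniform error of the density-weighted $L^2$ projection of $Q$. The leading linear term does not depend on the choice of minimizer.

We also use the theorem of Demko, Moss and Smith (1984): a symmetric matrix of bounded bandwidth with spectrum in $[c,C]$ has inverse entries $O(e^{-c'|i-j|})$. It implies that these projections are uniformly bounded in the supremum norm, so $\tilde c_n\le Cc_n$ on every window.

Let $W$ be the window of radius $D=\lceil C\ell\rceil$ about the cell of $x_0$. By Theorem 2.1, with probability tending to one, $\widehat Q(x_0;\tau)$ lies for all $\tau$ between the extreme values at $x_0$ of the elements of $\mathcal S(W;\tau)$.

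Condition on the number $n'$ of observations in $W$, and rescale $W$ to $[0,1]$. We have $n'/\{nP(X\in W)\}\to1$ in probability. The local problem has $K'=O(\ell)$ cells and $n'\asymp\lambda K'$, so it meets all three growth conditions.

It remains to compare covariances. Define $J_W$ and $\Sigma_W$ by restricting the expectations in $J_m$ and $\Sigma_m$ to $W$. Extend $J_W^{-1}\mathbf B(x_0)$ by zero. This vector is $O(e^{-cD})$ near the interior endpoints of $W$, so it solves $J_mv=\mathbf B(x_0)$ up to an error of that order. Hence replacing $(J_m,\Sigma_m)$ by $(J_W,\Sigma_W)$ does not change the limit (3.1).

Along any subsequence on which $KP(X\in W)/K'$ converges, the local and global normalizations differ by a convergent positive factor. The theorem of CVC, applied to the local problem, gives the asserted limit along this subsequence. Every subsequence has a further subsequence of this kind. $\square$

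# APPENDIX B: Proofs for Section 4

## B.1. Proof of Lemma 4.1

Take $s\in\mathcal S$ and $s'\in\mathcal S'$, with coefficients $b_j$ and $b_j'$. Put $v=\sum_{j\in\mathcal J(U)}(b_j'-b_j)B_j$. This spline equals $s'-s$ on $U$ and vanishes outside $U$ and the gaps. Let $L,L'$ be the two loss functions, $L_U$ their common part over $U$, and $a_i$ the common scores on the gaps. Define

$$\beta=L_U(s')-L_U(s)-\sum_{X_i\text{ in the gaps}}a_iv(X_i).$$

For $t\in[0,1]$, as long as no residual on the gaps has crossed zero, convexity gives

$$L(s+tv)-L(s)\le t\beta,\qquad L'(s'-tv)-L'(s')\le-t\beta.$$

Both left sides are nonnegative, so $\beta=0$. Hence $s+tv\in\mathcal S$ up to and including the first $t\le1$ at which a residual on a gap vanishes. No element of $\mathcal S$ has such a residual, so there is no such $t$. Thus $s+v\in\mathcal S$, and $s'|_U\in\mathcal S|_U$. The reverse inclusion follows by symmetry. $\square$

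## B.2. Proof of Lemma 4.2

Call a gate $\Gamma\subset V$ *closed* if $s$ and $s^\circ$ agree in sign on its gap, and *open* otherwise. Put $x=\|\Delta\|_\Gamma$ and

$$\mathcal F(\Gamma)=x\cdot\#\{i:\ X_i\text{ in the gap of }\Gamma,\ a_i\ne a_i^\circ\}.$$

A closed gate has $\mathcal F(\Gamma)=0$. Scores can differ only when $|e_i|\le x$, so (G1) gives $\mathcal F(\Gamma)\le A\lambda x(x\wedge1)$ for every gate.

If $\Gamma$ is open, then some observation in its gap has $|e_i|\le x$, and (G1) forces $x\ge1/(A\lambda)$. Every B-spline active on $\Gamma$ is active on an outer cell. By (4.1), $|\Delta|\ge\kappa x$ on a subcell of an outer cell. By (G2), at least $\lambda(\kappa x\wedge1)/A$ observations there lie strictly between the two graphs, and each contributes at least $\kappa x$ to the energy. Therefore

$$\mathcal E(\Gamma)\ge c\lambda x(x\wedge1)\ge c\max\{\mathcal F(\Gamma),1/\lambda\}\qquad\text{for open }\Gamma. \tag{B.1}$$

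Let $\Gamma,\Gamma'\subset V$ be disjoint gates, and let $U'$ be the window between their gaps. Put $v=\sum_{j\in\mathcal J(U')}\Delta_jB_j$. Stationarity gives $\sum_i(a_i^\circ-a_i)v(X_i)=0$. Since $v=\Delta$ on $U'$ and $v$ vanishes beyond the two gaps,

$$\mathcal E(U')\le\mathcal F(\Gamma)+\mathcal F(\Gamma'). \tag{B.2}$$

Suppose that $\Gamma_{-t},\dots,\Gamma_t$ are disjoint open gates, listed from left to right. Let $V_l$ be the smallest window containing $\Gamma_{-l}$ and $\Gamma_l$. By (B.1) and (B.2),

$$\mathcal E(V_{l-1})\le\mathcal F(\Gamma_{-l})+\mathcal F(\Gamma_l)\le C\{\mathcal E(V_l)-\mathcal E(V_{l-1})\}.$$

Starting from $\mathcal E(V_0)\ge c/\lambda$, we obtain

$$c(1+1/C)^{t-1}/\lambda\le\mathcal E(V_{t-1})\le\min\{\mathcal E(V),\,2A\lambda\|\Delta\|_V^2\}.$$

Hence $t\le C\log(2+\lambda\delta)$. For large $C_0$, there is thus a closed gate on each side of $U$.

Apply (B.2) to these two closed gates. It gives $\mathcal E(U')=0$. Let $i\in H$ with $X_i\in U'$. If $\Delta(X_i)\neq0$, then $a_i$ is an endpoint of $[\tau-1,\tau]$ while $a_i^\circ$ is not, so this observation has positive energy. Consequently $\Delta(X_i)=0$.

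The two gaps contain no point of $H$, and $v$ vanishes beyond them. So $v$ vanishes at every point of $H$. Since $\mathbf B_H$ is invertible, $v=0$, and $\Delta=0$ on $U'\supset U$. $\square$

## B.3. Proof of Proposition 4.3

We work at level $\tau_0$ and identify a spline $s_b$ on $W$ with its coefficient vector $b\in\mathbb R^d$, where $d\le\ell^2+r$. Write $\mathbf B=(B_j)_{j\in\mathcal J(W)}$.

The expected loss on $W$, centered at $s^\flat_{\tau_0}$, is convex and coercive. Let $b^*$ minimize it, and put

$$h=\lambda^{-2/5},\qquad\sigma=\lambda^{2/5},\qquad\mathcal N=\{b:\|b-b^*\|_\infty<h\}.$$

If $c_0$ is small, Lemma A.1(a) gives $|s_b-Q|\le\delta_0$ on $W$ for all $b\in\mathcal N$. For these $b$, the eigenvalues of the Hessian

$$J(b)=\lambda\int_W\mathbf B(x)\mathbf B(x)^\top p(x,s_b(x))\,dx$$

lie in $[c\lambda,C\lambda]$.

**Step 1: the reference spline.** Let $\zeta\in\mathbb R^d$ have independent Laplace coordinates of scale $\sigma$, independent of the data. Let $\bar\zeta$ have leftmost coordinate $\sum_j\zeta_j$ and all other coordinates zero. Define $s^\circ$ by minimizing

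$$\sum_{X_i\in W}\rho_{\tau_0}\{Y_i-s_b(X_i)\}-\bar\zeta^\top b, \tag{B.3}$$

and arbitrarily if there is no minimizer. The leftmost B-spline is not supported in the closure of $W$, so a minimizer is stationary on $W$. The linear term will smooth the sum of the scores, which has a discrete law.

Except with probability $\lambda^{-1/2}$, all cells of $W$ are $\ell\lambda^{-1/2}$-regular and contain at most $C\lambda$ observations, and $\|\zeta\|_\infty\le\sigma\ell$. On the sphere $\|b-b^*\|_2=h/2$, the inner product of any subgradient of (B.3) with $b-b^*$ is then at least $c\lambda h^2-Ch\ell\sqrt{d\lambda}>0$. So minimizers exist and lie in $\mathcal N$. Lemma A.1(a) gives the norm bound in (a).

**Step 2: distant responses act as smooth noise.** Call an observation *near* if $|Y_i-s_{b^*}(X_i)|\le h$, and *far* otherwise. The two groups are independent, and the scores of far observations are constant over $\mathcal N$. Put $\xi=\sum_{\rm far}a_i\mathbf B(X_i)$, and let $L_{\rm near}$ be the loss of the near observations. A point $b\in\mathcal N$ minimizes (B.3) if and only if

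$$\xi+\bar\zeta\in\partial L_{\rm near}(b).$$

We claim that every vector $z$ with $\sum_jz_j=0$ satisfies

$$d_{TV}(\xi,\xi+z)\le Cd\big(\|z\|_1\lambda^{-1/2}+e^{-c\lambda}\big). \tag{B.4}$$

The covariates of the far observations above the curve have intensity at least $c\lambda$. By thinning, they contain an independent homogeneous Poisson process of that rate. Fix a cell $I_k$, and divide the points of this process in $I_k$ into groups of $r-1$.

The sum $\sum_{i<r}\mathbf B(x_i)$ over a group lies in a translate of the space $Z_k$ of vectors that are supported on $\mathcal J(I_k)$ and sum to zero. It is an invertible affine image of the first $r-1$ power sums of the $x_i$. The Jacobian of the power sums is a multiple of a Vandermonde determinant. So the law of the group sum has a mixture component of fixed positive weight with a fixed density $\phi^2$, where $\phi$ is smooth and compactly supported.

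Except with probability $Ce^{-c\lambda}$, a number $N\ge c\lambda$ of the groups come from this component. For $z\in Z_k$, shifting each of their sums by $z/(\tau_0N)$ changes the joint law by at most $C\|z\|/\sqrt N$ in Hellinger distance. This proves the claim for $z\in Z_k$, without the factor $d$. A general $z$ is a combination of the $d-1$ differences of neighboring unit vectors, with coefficients at most $\|z\|_1$. Each difference lies in some $Z_k$, and (B.4) follows.

Apply (B.4), conditionally on $\zeta$, with $z=\zeta-\bar\zeta$. At a cost of $Cd^2\lambda^{-1/10}$ in total variation, we may replace $\xi+\bar\zeta$ by $\xi+\zeta$. The latter vector is independent of the near observations, and its density $q$ satisfies

$$q(z)\le q(z')\exp(\|z-z'\|_1/\sigma). \tag{B.5}$$

**Step 3: the interpolated observations.** Let $\nu(b)=\mathbb E\nabla L_{\rm near}(b)$. On the convex set $\mathcal N$ its derivative is the positive definite matrix $J(b)$, so $\nu$ is injective there.

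Use Bernstein's inequality at $b^*$ together with (A.3). Except with probability $\lambda^{-1/2}$, for all $b\in\mathcal N$, every element of $\partial L_{\rm near}(b)$ is within $Cd\ell\sqrt{\lambda h}\le\sigma$ of $\nu(b)$ in $\|\cdot\|_1$. By (B.5), $q\le3q(\nu(b))$ on $\partial L_{\rm near}(b)$.

Consider the sets $H$ of $d$ observations for which $\mathbf B_H$ is invertible and $b_H=\mathbf B_H^{-1}Y_H\in\mathcal N$. Almost surely $s_{b_H}$ interpolates no further observation. Then $T_H=\partial L_{\rm near}(b_H)$ is a parallelepiped of volume $|\det\mathbf B_H|$. The subdifferentials at all other points of $\mathcal N$ form finitely many sets of volume zero.

For $\mathbf x\in W^d$ put $\mathbf B_{\mathbf x}=(B_j(x_i))$. Andréief's identity $\int(\det\mathbf B_{\mathbf x})^2\prod_i\mu(dx_i)=d!\det\int\mathbf B\mathbf B^\top d\mu$ shows that

$$\Pi_b(d\mathbf x)=\frac{(\det\mathbf B_{\mathbf x})^2}{d!\,\det J(b)}\prod_{i=1}^d\lambda p(x_i,s_b(x_i))\,dx_i$$

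is a probability measure. It is the law of a determinantal process with projection kernel $\mathbf B(x)^\top J(b)^{-1}\mathbf B(x')$.

Let $\chi\ge0$ be a symmetric function. Mecke's formula and the substitution $\mathbf y=\mathbf B_{\mathbf x}b$ give

$$\mathbb E\sum_H|\det\mathbf B_H|\,q(\nu(b_H))\,\chi(X_H)=\int_{\mathcal N}q(\nu(b))\det J(b)\,\Pi_b(\chi)\,db\le\sup_{b\in\mathcal N}\Pi_b(\chi). \tag{B.6}$$

The inequality follows by substituting $z=\nu(b)$. Thus, for any set $\mathcal H$ of configurations,

$$P\big(\xi+\bar\zeta\in T_H\text{ for some }H\text{ with }X_H\in\mathcal H\big)\le3\sup_b\Pi_b(\mathcal H)+Cd^2\lambda^{-1/10}. \tag{B.7}$$

**Step 4: proof of (a).** The points of $T_H$ within Euclidean distance $\lambda^{-1/2}$ of its boundary make up a fraction at most $2d\lambda^{-1/2}\|\mathbf B_H^{-1}\|$ of its volume. Cramer's rule and Andréief's identity for the minors give

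$$\Pi_b\big(\|\mathbf B_{\mathbf x}^{-1}\|_F^2\big)\le C\lambda|W|\operatorname{tr}J(b)^{-1}\le Cd^2.$$

Apply (B.6) to this fraction. Except with probability $Cd^2\lambda^{-1/10}$, the vector $\xi+\bar\zeta$ lies in some $T_H$ at distance more than $\lambda^{-1/2}$ from its boundary. Then $b_H$ is the unique minimizer of (B.3).

If $|\tau-\tau_0|\le\lambda^{-2}$, the vector $z_\tau=(\tau-\tau_0)\sum_{X_i\in W}\mathbf B(X_i)$ has norm at most $C\ell^2/\lambda$. So $\xi+\bar\zeta+z_\tau$ is interior to $T_H$. Take the scores at level $\tau_0$ that represent this point, and add $\tau-\tau_0$ to every score. The results are scores at level $\tau$, they are interior on $H$, and $\sum_ia_i^\circ\mathbf B(X_i)=-\bar\zeta$. Hence $s^\circ$ is an anchor at level $\tau$.

**Step 5: empty gaps.** Choose $\lfloor|V|/(r+1)\rfloor$ disjoint blocks of $r+1$ cells in $V$. Let $G$ be the central gap of a block, and let $J_G$ be the part of the integral $J(b)$ over $G$. The matrix $J_G$ has rank at most $2r-2$. Every B-spline active on $G$ is also active on an outer cell, so $J(b)-J_G\succeq cJ(b)$. Andréief's identity gives

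$$\Pi_b(\text{no point in }G)=\frac{\det\{J(b)-J_G\}}{\det J(b)}\ge c^{2r-2}.$$

Determinantal processes with projection kernels are negatively associated: bounded increasing functions of the counts in disjoint regions are nonpositively correlated (Lyons, 2014; Ghosh, 2015). Apply this to the functions $\exp(-\mathbf 1\{G\text{ is empty}\})$. The number $N_V$ of empty central gaps then satisfies $\Pi_b(e^{-N_V})\le Ce^{-c|V|}$.

By Markov's inequality and (B.7), at least $c|V|$ of the central gaps contain no point of $H$, except with probability $Ce^{-c|V|}+Cd^2\lambda^{-1/10}$.

**Step 6: proof of (b) and (c).** Condition on the covariates, $\zeta$, the optimal set $H$, the responses $Y_H$, and the signs of the other residuals. Whether $H$ is optimal with interior scores is decided by these quantities alone. The remaining responses are therefore independent, each with its original law conditioned on its side of $s^\circ$. As $b_H\in\mathcal N$, each $|e_i|$ with $i\notin H$ has a density that is at most $C$ everywhere and at least $c$ on $(0,\delta_0)$.

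Except with probability $Cde^{-c\lambda}$, each cell has at most $C\lambda$ observations and each subcell has at least $c\lambda$ residuals of either sign. For the lower bound it suffices to count far observations. Both conditions are measurable with respect to the conditioning, and we assume them.

Consider a block whose gap contains no point of $H$. For large $A$, (G1) holds for $u\ge1$. If it fails for some $u<1$, then for some $k\ge1$ at least $k$ residuals in the gap have modulus at most $k/(A\lambda)$. This has conditional probability at most

$$\sum_{k\ge1}\frac{(Ck/A)^k}{k!}\le\sum_{k\ge1}(eC/A)^k\le\frac12.$$

For a given subcell, sign and $u\le1$, the number of residuals with $0<\pm e_i<u$ has mean at least $c_1\lambda u$. By Chernoff's inequality, it is less than $c_1\lambda u/2$ with probability at most $e^{-c_1\lambda u/8}$. If $A\ge4/c_1$, it suffices to have this count at a dyadic sequence of scales. A union bound over the scales $u=2^lt/\lambda$ proves (c).

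For (G2), use the scales $u=2^l\kappa/(A\lambda)$. The required events are all decreasing in the independent variables $|e_i|$. By Harris's inequality, for each subcell and sign they hold together with probability at least

$$\prod_{l\ge0}\big\{1-\exp(-c_1\kappa2^l/(8A))\big\}>0.$$

Conditions (G1) and (G2) involve disjoint sets of observations, as do different blocks. So the blocks found in Step 5 are gates independently, each with conditional probability bounded below by a positive constant. A final application of Chernoff's inequality proves (b). $\square$
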